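# Noise spectrum and the small-amplitude capacity of a threshold neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeros and gaps in the noise spectrum make a linear channel effectively noiseless for matched weak signals. We ask which spectra do the same for the McCulloch-Pitts neuron with stationary Gaussian noise, stimuli of amplitude at most $\Delta$, and no feedback. If the spectral density is at least $s>0$ on a fraction $\alpha>0$ of the frequencies, we show that the Fisher information matrix has norm at most $K(\alpha)/s$ and that the capacity is at most $K(\alpha)\Delta^2/s$. Both bounds hold for every observation length, whatever the rest of the spectrum. If the spectrum is purely singular, we determine the capacity exactly, and it is of order $\Delta$. The capacity is therefore quadratic at small amplitude if and only if the noise spectrum has a nonzero absolutely continuous part.

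---

The information that a weak stimulus conveys through a noisy system depends strongly on the correlations of the noise. Kostal and Lansky [1] showed that, over a fixed number of time steps, the mutual information (MI) at small amplitude is approximately $\frac12\mathrm{tr}[\mathbf J\mathbf C_\Theta]$. Here $\mathbf J$ is the Fisher information (FI) matrix and $\mathbf C_\Theta$ is the stimulus covariance. They applied this formula, through a pseudo-likelihood approximation, to the McCulloch-Pitts (MP) neuron with autoregressive noise, and found that memory increases the capacity. For a *linear* channel the increase has no limit, since $\mathbf J$ is the inverse of the noise covariance. Kostal [2] found that the capacity per unit power diverges as moving-average noise develops a spectral zero. A signal placed in a band that the noise leaves empty is a classical case of singular detection [3].

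It is natural to ask whether a threshold neuron can also become noiseless in this way. Its likelihood is a high-dimensional Gaussian orthant probability, and work on quantized correlated noise has mainly produced lower bounds on capacity [4, 5] and on FI [6]. The FI is explicit for independent noise [7]. For correlated noise, the general upper bounds known to us either remove the quantizer or split off a white component of the noise. Neither remains bounded over long records once the spectrum touches zero.

In this paper we answer the question for every stationary Gaussian noise. Spectral density on any set of frequencies of positive measure suffices to bound the FI at *all* frequencies. We need no mixing condition and no regularity of the spectrum. We also bound the true capacity, in which the observation length tends to infinity at fixed amplitude, so that the expansion of [1] does not apply directly. The proof absorbs the stimulus into the noise at those times when the neuron is close to threshold, one scale of closeness after another. Finally, we solve the remaining case of singular spectrum and discuss examples.

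We work in discrete time, with responses
$$
R_i=U(\theta_i+X_i-a),\qquad i=1,\dots,n, \tag{1}
$$
where $U$ is the Heaviside function and $a$ is the threshold. The noise is a centered stationary Gaussian sequence of positive variance. Its spectral measure lives on the frequencies $\nu\in[-\frac12,\frac12]$, and $S(\nu)$ denotes the density of the absolutely continuous part. Write $f(\mathbf r|\boldsymbol\theta)$ for the response probabilities and $\langle\cdot\rangle$ for expectation. The FI matrix and the capacity over $n$ steps, in nats per step, are
$$
\mathbf J(\boldsymbol\theta)=\big\langle\nabla\ln f\,(\nabla\ln f)^{\mathsf T}\big\rangle,\qquad
\mathcal C_n(\Delta)=\frac1n\sup I(\boldsymbol\Theta;\mathbf R). \tag{2}
$$
The supremum is over stimuli independent of the noise with $|\Theta_i-\theta_0|\le\Delta$ for all $i$. We write $D(\cdot\Vert\cdot)$ for the relative entropy between laws, and $\|\cdot\|$ for the Euclidean or operator norm.

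Assume first that
$$
S(\nu)\ge s>0\quad\text{on a set of measure }\alpha>0. \tag{3}
$$
Since $S$ is even, we may take this set, $E$, to be symmetric. Splitting the spectral measure gives
$$
\mathbf X=\sqrt{s\alpha}\,Z+W, \tag{4}
$$
where $Z$ and $W$ are independent and $Z$ is Gaussian with spectral density $\mathbf 1_E/\alpha$. The covariance matrix $\Gamma$ of $Z$ satisfies
$$
\Gamma_{ii}=1,\qquad \|\Gamma\|\le\Lambda,\qquad
v^{\mathsf T}\Gamma v\ge\gamma\|v\|^2\ \text{ if $v$ has at most five nonzero entries}, \tag{5}
$$
with $\Lambda=1/\alpha$ and with $\gamma>0$ depending only on $\alpha$.

The last property follows from Nazarov's form of the Turán lemma [8]. It provides an absolute constant $A_0\ge1$ such that any $P(\nu)=\sum_kv_ke^{2\pi\mathrm ik\nu}$ with $m$ nonzero terms obeys $\sum_k|v_k|\le(A_0/|F|)^{m-1}\sup_F|P|$ on every set $F$ of positive measure. For $m\le5$ we thus have $|P|\ge(\alpha/2A_0)^4\|v\|$ on at least half of $E$. As $v^{\mathsf T}\Gamma v=\alpha^{-1}\int_E|P|^2$, we may take $\gamma=\frac12(\alpha/2A_0)^8$.

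The core of the argument uses only Eq. (5). In the following, $K$ denotes constants that depend only on $\Lambda$ and $\gamma$ and may change from line to line. For any $b,w\in\mathbb R^n$ with $\|w\|_\infty\le1$, we shall construct a random vector $V$, jointly distributed with $Z$, such that
$$
D(Z-V\,\Vert\,Z)\le K\|w\|^2,\qquad \langle N\rangle\le K\|w\|^2\,\|w\|_\infty^{\eta}, \tag{6}
$$
where $\eta=\eta(\Lambda,\gamma)>0$ and
$$
N=\#\{i:\ |w_i-V_i|\ge|b_i+Z_i|\}.
$$
Thus the shift $V$ is hard to detect in the noise, while the remainder $w-V$ changes the sign of at most $N$ coordinates of $b+Z$.

We begin with a moment estimate for the times spent near threshold. Let $Y$ be Gaussian with mean $b$ and covariance $\tau^2\Gamma$, where $\frac12\le\tau\le1$. For $0<t\le\frac12$, choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-t,t]$, vanishing outside $[-2t,2t]$, and with $|\chi'|\le2/t$. For arbitrary fixed $b$ and $w$, put
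$$
\xi_i=\chi(Y_i),\qquad p_i=\langle\xi_i\rangle\le Kte^{-|b_i|},\qquad
\Phi=\Phi(w,b)=\sum_iw_i^2e^{-|b_i|}. \tag{7}
$$
The constants $K$ will not depend on $t$ or $\tau$. Define the symmetric matrices
$$
B=\Gamma-\mathbf I,\qquad H_{lm}=\frac{B_{lm}}{1-B_{lm}^2},\qquad G_{lm}=B_{lm}H_{lm},
$$
all with zero diagonal. By Eq. (5), $|B_{lm}|\le1-\gamma$ and $\sum_mB_{lm}^2\le\Lambda^2$. Hence $G$ and $H-B$ have absolute row sums at most $K$, and $B$, $G$, $H$ have norms at most $K$.

The estimate we need is
$$
\Big|\sum w_{i_0}M^1_{i_0i_1}\cdots M^k_{i_{k-1}i_k}w_{i_k}\,
\big\langle\xi_{j_1}^{n_1}\cdots\xi_{j_\kappa}^{n_\kappa}\big\rangle\Big|\le Kt^\kappa\,\Phi. \tag{8}
$$
Here $k\le6$, and each $M^r$ is $B$ or $H$. The sum runs over all $(i_0,\dots,i_k)$ having one prescribed pattern of equal and unequal entries, with $\kappa\le5$ distinct values $j_1,\dots,j_\kappa$. The exponents $n_r\ge1$ are fixed. The rows of $B$ need not be absolutely summable uniformly in $n$, so we cannot estimate this sum term by term.

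We use instead a graph-sum inequality of Mingo and Speicher [9]. Let further matrices $A^e$, called chords, join pairs of positions $r_e<r_e'$. For any vectors $x,y$ and functions $h_r$, the unrestricted sum obeys
$$
\Big|\sum_{i_0,\dots,i_k}x_{i_0}y_{i_k}\prod_rM^r_{i_{r-1}i_r}\prod_eA^e_{i_{r_e}i_{r'_e}}\prod_rh_r(i_r)\Big|
\le\|x\|\|y\|\prod_r\|M^r\|\prod_e\|A^e\|\prod_r\|h_r\|_\infty. \tag{9}
$$
To see this, visit the positions in increasing order, counting $x$ and $y$ as edges. At position $r$, send the basis tensor $e_i\otimes\cdots\otimes e_i$, with one factor per incoming edge, to $h_r(i)\,e_i\otimes\cdots\otimes e_i$, with one factor per outgoing edge. Send all other basis tensors to zero. This map has norm $\|h_r\|_\infty$, because there is at least one edge of each kind. Then apply the edge matrices to the outgoing factors. The sum is the composition of these maps, which proves Eq. (9).

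To reduce Eq. (8) to Eq. (9), let $\varphi(y;\beta)$ be the joint density of the variables $Y_{j_r}-b_{j_r}$, where $\beta_{rr'}=B_{j_rj_{r'}}$ for $r<r'$. By Eq. (5), $\beta$ lies in the compact set on which the corresponding correlation matrix has least eigenvalue at least $\gamma$. Multiply $\varphi(y;\beta)\prod_r\cosh y_r$ by a smooth cutoff in $\beta$ that equals one on this set and vanishes where the least eigenvalue is below $\gamma/2$. The product is a Schwartz function of $(y,\beta)$, uniformly in $\tau$. Fourier inversion therefore gives
$$
\big\langle\xi_{j_1}^{n_1}\cdots\xi_{j_\kappa}^{n_\kappa}\big\rangle
=\int\Psi(\omega,\zeta)\prod_rh_r(j_r)\prod_{r<r'}e^{\mathrm i\zeta_{rr'}B_{j_rj_{r'}}}\,d\omega\,d\zeta. \tag{10}
$$
Here $\Psi$ is rapidly decreasing, uniformly in $\tau$, and does not depend on the indices, while
$$
h_r(j)=\int\chi(b_j+y)^{n_r}\frac{e^{\mathrm i\omega_ry}}{\cosh y}\,dy,\qquad |h_r(j)|\le Kte^{-|b_j|}.
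$$

We impose the prescribed equalities of indices by identity chords. For each prescribed inequality we write
$$
\mathbf 1\{j\ne j'\}\,e^{\mathrm i\zeta B_{jj'}}=1+A_{jj'}.
$$
The matrix $A$ equals $-\mathbf I+\mathrm i\zeta B$ plus a matrix with entries bounded by $\zeta^2B_{jj'}^2/2$, so $\|A\|\le K(1+\zeta^2)$. Expanding the product over pairs yields a bounded number of sums of the form (9). In each of them, move a factor $e^{-|b_i|/2}$ from the relevant function $h_r$ to each of the two copies of $w$. This is possible even when $i_0=i_k$. Then $\|x\|^2=\|y\|^2=\Phi$, and each of the $\kappa$ functions $h_r$ is still bounded by $Kt$. Integration against $|\Psi|$ proves Eq. (8).

Next we construct a shift $\Gamma c$ that nearly equals $w$ at the times when $|Y_i|\le t$. Put
$$
q_{lm}=G_{lm}w_l-H_{lm}w_m,\qquad c^\circ_l=\xi_l\Big(w_l+\sum_mq_{lm}\xi_m\Big).
$$
These coefficients solve the interpolation problem exactly when at most two of the $\xi_l$ are nonzero. Indeed, $q_{il}+B_{il}(w_l+q_{li})=0$, so whenever $\xi_i=1$,
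$$
(\Gamma c^\circ-w)_i=\rho_i:=\sum_l\sum_{m\ne i}B_{il}\,\xi_l\,q_{lm}\,\xi_m. \tag{11}
$$
Every nonzero term of $\rho_i$ involves *three distinct* indices $i,l,m$. Expand the squares below using $q_{lm}=w_lB_{lm}H_{ml}-w_mH_{ml}$, and sort the terms by their pattern of equal indices. Eq. (8) gives
$$
\sum_i\langle\xi_i\rho_i^2\rangle\le Kt^3\Phi,\qquad
\sum_l\Big\langle\xi_l\Big(\sum_mq_{lm}\xi_m\Big)^2\Big\rangle\le Kt^2\Phi. \tag{12}
$$
In the first sum the index sequences are $(l),m,l,i,l',m',(l')$, with the bracketed entries optional, and $3\le\kappa\le5$. In the second they are $(l),m,l,m',(l)$, and $2\le\kappa\le3$.

We also need to control fourth moments, although $\Gamma$ need not be bounded on $\ell^4$ uniformly in $n$. For this purpose we center the coefficients twice:
$$
g_l=\sum_mq_{lm}p_m,\qquad z_l=\sum_mq_{lm}\xi_m-g_l,\qquad
d_l=\xi_l(w_l+z_l),\qquad c=d-\langle d\rangle. \tag{13}
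$$
Products of vectors are taken coordinatewise. We have $g=w\,(Gp)-H(pw)$, with $\|Gp\|_\infty\le Kt$ and $\|pw\|^2\le Kt^2\Phi$. Therefore $\sum_lp_lg_l^2\le Kt^3\Phi$. With Eq. (12) this gives $\sum_l\langle\xi_lz_l^2\rangle\le Kt^2\Phi$. Since $\langle\xi_lz_l\rangle^2\le p_l\langle\xi_lz_l^2\rangle$, we obtain
$$
\|\langle d\rangle\|^2\le Kt^2\Phi,\qquad \langle\|c\|^2\rangle\le\langle\|d\|^2\rangle\le K\Phi. \tag{14}
$$
At a time with $|Y_i|\le t$, the vector $\Gamma c-w$ agrees with $\rho-\Gamma(\xi g)-\Gamma\langle d\rangle$. The mean squares of these three terms, summed over such times, are at most $\sum_i\langle\xi_i\rho_i^2\rangle$, $\Lambda^2\sum_lp_lg_l^2$ and $Kt\|\langle d\rangle\|^2$, respectively. Hence
$$
\sum_i\big\langle\mathbf 1\{|Y_i|\le t\}\,(w-\Gamma c)_i^2\big\rangle\le Kt^3\Phi. \tag{15}
$$

For the fourth moments we use the Maurey-Pisier inequality [10]. For a smooth Lipschitz function $\psi$ of $Y$ it gives
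$$
\langle(\psi-\langle\psi\rangle)^4\rangle\le3(\pi/2)^4\Lambda^2\langle\|\nabla\psi\|^4\rangle.
$$
We also use, for any real matrix $M$,
$$
\sum_i\Big(\sum_mM_{im}^2v_m^2\Big)^2\le\|M\|^4\|v\|_4^4, \tag{16}
$$
which holds because the matrix $(M_{im}^2)$ has row and column sums at most $\|M\|^2$.

The variables $z_l$ are centered, and $\|\nabla z_l\|^2\le Kt^{-2}(w_l^2+\sum_mH_{lm}^2w_m^2)$. Thus $\langle\|z\|_4^4\rangle\le Kt^{-4}\|w\|_4^4$. Furthermore,
$$
\frac{\partial(\Gamma c)_i}{\partial Y_m}
=\chi'(Y_m)\Big[\Gamma_{im}(w_m+z_m)-[\Gamma\,\mathrm{diag}(\xi)H]_{im}w_m+\sum_l\Gamma_{il}\xi_lw_lG_{lm}\Big].
$$
The square of the last term in the bracket, summed over $m$, is at most $\|G\|^2\sum_l\Gamma_{il}^2w_l^2$. Eq. (16) therefore applies to all three terms, for each realization of $Y$, and gives $\sum_i\|\nabla(\Gamma c)_i\|^4\le Kt^{-4}(\|w\|_4^4+\|z\|_4^4)$. Since $\Gamma c$ is centered,
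$$
\langle\|w-\Gamma c\|_4^4\rangle\le Kt^{-8}\|w\|_4^4. \tag{17}
$$

Now we magnify the neighborhood of the threshold by a factor $1/\varepsilon\ge2$. For $|y|>t$ we have $e^{-|y|/\varepsilon}\le e^{-t/(2\varepsilon)}e^{-|y|}$. Also, $\langle e^{-|Y_i|}\rangle\le e^{1/2}e^{-|b_i|}$. Eqs. (14) and (15) then give
$$
\langle\Phi(w-\Gamma c,\,Y/\varepsilon)\rangle\le K\big(t^3+e^{-t/(2\varepsilon)}\big)\Phi(w,b).
$$
Take $t=\varepsilon^{5/6}$ and $\tau=\sqrt{1-\varepsilon^2}$. The prefactor is then $O(\varepsilon^{5/2})$, so we can fix a small $\varepsilon=\varepsilon(\Lambda,\gamma)$ for which
$$
\langle\Phi(w-\Gamma c,\,Y/\varepsilon)\rangle\le\frac{\varepsilon^2}4\,\Phi(w,b). \tag{18}
$$
This is where the exact treatment of pairs in Eq. (11) matters. Hiding a shift at the next scale costs a factor $\varepsilon^{-2}$ more, so a remainder of order $t^2$ would not suffice. With $\varepsilon$ fixed, $K$ may from now on absorb fixed powers of $\varepsilon$.

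We iterate this step with fresh randomness at each scale. The device is borrowed from Gross's golfing scheme [11], and the gradual disclosure of the noise is as in stochastic localization [12]. Let $Z^0,Z^1,\dots$ be independent centered Gaussian vectors with covariance $\Gamma$, and realize the noise as $Z=\tau\sum_{j\ge0}\varepsilon^jZ^j$. Starting from $b^0=b$ and $w^0=w$, set
$$
b^{j+1}=(b^j+\tau Z^j)/\varepsilon,\qquad w^{j+1}=w^j-\Gamma c^j.
$$
Here $c^j$ is given by Eq. (13) for the data $(w^j,b^j)$ and $Y=b^j+\tau Z^j$, with averages taken conditionally on $Z^0,\dots,Z^{j-1}$. By Eqs. (14), (17) and (18), there is $L=L(\Lambda,\gamma)\ge4$ such that
$$
\langle\Phi(w^j,b^j)\rangle+\langle\|c^j\|^2\rangle\le K\,4^{-j}\varepsilon^{2j}\|w\|^2,\qquad
\langle\|w^j\|_4^4\rangle\le L^j\varepsilon^{4j}\|w\|_4^4. \tag{19}
$$
Hence $V=\sum_j\Gamma c^j$ converges almost surely and in mean square. The remainder $u=w-V$ obeys
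$$
\langle\|u-w^j\|^2\rangle\le K\,4^{-j}\varepsilon^{2j}\|w\|^2. \tag{20}
$$

To obtain the first bound in Eq. (6), we hide each shift in the next layer of noise. Put $\tilde Z^0=Z^0$ and $\tilde Z^{j+1}=Z^{j+1}-\Gamma c^j/(\tau\varepsilon^{j+1})$, so that $Z-V=\tau\sum_j\varepsilon^j\tilde Z^j$. The vectors $\tilde Z^0,\dots,\tilde Z^j$ determine $Z^0,\dots,Z^j$, and hence $c^j$. Given these, $\tilde Z^{j+1}$ is a shifted Gaussian vector with covariance $\Gamma$. Data processing and the chain rule for relative entropy give
$$
D(Z-V\,\Vert\,Z)\le\sum_j\frac{\langle(c^j)^{\mathsf T}\Gamma c^j\rangle}{2\tau^2\varepsilon^{2j+2}}\le K\|w\|^2.
$$

For the second bound, write $y=b+Z$. Given $Z^0,\dots,Z^{j-1}$, the variable $y_i/\varepsilon^j$ is Gaussian with mean $b_i^j$ and unit variance. The conditional probability of $|y_i|\le\varepsilon^j$ is thus at most $Ke^{-|b_i^j|}$. By Eqs. (19) and (20),
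$$
\sum_i\big\langle u_i^2\,\mathbf 1\{|y_i|\le\varepsilon^j\}\big\rangle\le K\,4^{-j}\varepsilon^{2j}\|w\|^2.
$$
Among the indices with $|u_i|\ge|y_i|$, those with $\varepsilon^{j+1}<|y_i|\le\varepsilon^j$ therefore number at most $K4^{-j}\|w\|^2$ on average. Fix an integer $k\ge0$ and sum over $j\ge k$.

Almost surely, every other index counted by $N$ has $|u_i|>\varepsilon^k$. It then satisfies $|u_i-w_i^k|>\varepsilon^k/2$ or $|w_i^k|>\varepsilon^k/2$. Markov's inequality, with Eq. (20) in the first case and the fourth moment in Eq. (19) in the second, gives altogether
$$
\langle N\rangle\le K\|w\|^2\big(4^{-k}+L^k\|w\|_\infty^2\big).
$$
For $w\ne0$, choose $k=\lfloor\ln(1/\|w\|_\infty)/\ln L\rfloor$. The case $w=0$ is trivial. This completes the proof of Eq. (6), with $\eta=\ln4/\ln L$.

We return to the neuron. Let $\boldsymbol\theta$ and $\boldsymbol\theta_0$ be two stimuli with $\|\boldsymbol\theta-\boldsymbol\theta_0\|_\infty\le\sqrt{s\alpha}$. Conditionally on $W$, apply Eq. (6) with
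$$
b_i=\frac{\theta_i-a+W_i}{\sqrt{s\alpha}},\qquad w=\frac{\boldsymbol\theta_0-\boldsymbol\theta}{\sqrt{s\alpha}}.
$$
The response to $\boldsymbol\theta$ is $\mathbf R=U(b+Z)$. Define an auxiliary response $\tilde{\mathbf R}=U(b+w+Z-V)$, with law $\tilde f(\cdot|\boldsymbol\theta)$. It differs from $\mathbf R$ in at most $N$ places. Since $U(b+w+Z)$ is the response to $\boldsymbol\theta_0$, data processing and averaging over $W$ give
$$
D\big(\tilde f(\cdot|\boldsymbol\theta)\,\Vert\,f(\cdot|\boldsymbol\theta_0)\big)\le K\|w\|^2. \tag{21}
$$

Consider the FI first. The squared Hellinger distance $\|\sqrt{f_1}-\sqrt{f_2}\|^2$ is at most $\|f_1-f_2\|_1$ and at most $D(f_1\Vert f_2)$. The triangle inequality through $\tilde f$ yields
$$
\big\|\sqrt{f(\cdot|\boldsymbol\theta)}-\sqrt{f(\cdot|\boldsymbol\theta_0)}\big\|^2\le4\langle N\rangle+K\|w\|^2\le K\|w\|^2.
$$
Under Eq. (3) the noise covariance is nonsingular, so $f$ is smooth and positive. For $\boldsymbol\theta=\boldsymbol\theta_0+xv$ and $x\to0$, the left side is $\frac14x^2v^{\mathsf T}\mathbf J(\boldsymbol\theta_0)v+o(x^2)$. Hence $\|\mathbf J(\boldsymbol\theta_0)\|\le K/(s\alpha)$.

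For the MI, let $\boldsymbol\theta_0$ be the constant stimulus $\theta_0$ and let $\delta=\Delta/\sqrt{s\alpha}\le1$. The construction is measurable in $\boldsymbol\theta$, so it applies to any admissible random stimulus. With $\mathcal H$ denoting entropy and $\oplus$ addition modulo two,
$$
I(\boldsymbol\Theta;\mathbf R)\le I(\boldsymbol\Theta;\tilde{\mathbf R})+\mathcal H(\mathbf R\oplus\tilde{\mathbf R}).
$$
The first term is at most the average of the left side of Eq. (21), and so at most $Kn\delta^2$. The second is at most $n$ times the binary entropy of the mean fraction of disagreements. By Eq. (6) this fraction is at most $K\delta^{2+\eta}$. The binary entropy of $x$ is at most $Kx^{2/(2+\eta)}$, so the second term is also at most $Kn\delta^2$. For $\delta>1$ the bound $I\le n\ln2$ suffices.

We have thus proved our main result. *Under Eq. (3), for all $n$, $a$, $\theta_0$, $\boldsymbol\theta$ and $\Delta$,*
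$$
\boxed{\ \|\mathbf J(\boldsymbol\theta)\|\le\frac{K(\alpha)}s,\qquad
\mathcal C_n(\Delta)\le\frac{K(\alpha)}s\,\Delta^2,\ } \tag{22}
$$
*where $K(\alpha)$ is finite and depends on $\alpha$ alone.*

The order $\Delta^2$ is attained. For independent equiprobable stimuli $\theta_0\pm\Delta$ we have $I(\boldsymbol\Theta;\mathbf R)\ge\sum_iI(\Theta_i;R_i)$, so
$$
\mathcal C_n(\Delta)\ge I(\Theta_1;R_1)=\frac{\phi(a-\theta_0)^2}{2P_1(1-P_1)}\,\Delta^2+o(\Delta^2). \tag{23}
$$
Here $\phi$ is the density of $X_1$, and $P_1$ is the firing probability at $\theta_0$.

It remains to treat purely singular spectrum, $S=0$ almost everywhere. This case is much simpler. Let $T_i$ be $-1$, $0$ or $1$ according as $\theta_0+X_i-a$ lies below, inside or above $[-\Delta,\Delta]$. If $T_i\ne0$, then $T_i$ determines $R_i$. As $\mathbf T$ is independent of the stimulus,
$$
I(\boldsymbol\Theta;\mathbf R|\mathbf T)-\mathcal H(\mathbf T)\le I(\boldsymbol\Theta;\mathbf R)\le I(\boldsymbol\Theta;\mathbf R|\mathbf T)\le n\Pr\{T_1=0\}\ln2.
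$$
The last inequality is an equality for independent equiprobable stimuli $\theta_0\pm\Delta$, because then $R_i$ almost surely reveals $\Theta_i$ whenever $T_i=0$.

Moreover, $\mathcal H(\mathbf T)=o(n)$. This is the known fact that Gaussian sequences with singular spectrum have zero entropy [13], and we recall a short proof. Let $\mathbf X'$ be $\mathbf X$ plus independent white Gaussian noise of variance $x^2$, and let $\mathbf C_X$ be the covariance of $\mathbf X$. Then
$$
\mathcal H(\mathbf T)\le I(\mathbf X;\mathbf X')+\mathcal H(\mathbf T|\mathbf X')
\le\tfrac12\ln\det(\mathbf I+\mathbf C_X/x^2)+n\,\mathcal H(T_1|X_1').
$$
Szegő's theorem, which allows an arbitrary singular part [14], states that $n^{-1}\ln\det(\mathbf I+\mathbf C_X/x^2)\to\int\ln(1+S/x^2)\,d\nu$. This limit is zero here. By Fano's inequality, $\mathcal H(T_1|X_1')\to0$ as $x\to0$. Consequently, *for purely singular spectrum and every $\Delta>0$,*
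$$
\boxed{\ \lim_{n\to\infty}\mathcal C_n(\Delta)=\Pr\{|\theta_0+X_1-a|\le\Delta\}\,\ln2.\ } \tag{24}
$$
The right side is asymptotic to $2\ln2\,\phi(a-\theta_0)\Delta$ as $\Delta\to0$.

Eqs. (22)-(24) cover all stationary Gaussian noise. The capacity is of order $\Delta^2$ or of order $\Delta$, and no intermediate power or logarithmic enhancement occurs. For a linear channel, bounded FI requires the spectral density to be bounded below almost everywhere. For the threshold neuron, a lower bound on any set of positive measure is enough. The proof of the capacity bound used only Eqs. (4) and (5). It therefore also allows an arbitrary independent $W$, and it applies when $i$ labels the neurons of a population.

As an example, take the moving-average noise of [2], $X_i=Z_i-\lambda Z_{i-1}$, with independent standard Gaussian $Z_i$ and $|\lambda|\le1$. The linear channel has capacity per vanishing power $1/[2(1-|\lambda|)^2]$, which diverges as $|\lambda|\to1$. However, $S(\nu)=1+\lambda^2-2\lambda\cos2\pi\nu$ is at least $1$ on half of the frequencies. The MP neuron thus has $\mathcal C_n(\Delta)\le K(\frac12)\Delta^2$ over the whole family, endpoints included. Eq. (22) applies equally to strictly band-limited noise, even when the stimulus lies entirely outside the noise band.

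The amplitude constraint cannot be replaced by a constraint on average power. Take $\lambda=1$ and $a_0=a-\theta_0>0$. Discarding every $(m+1)$th response leaves a memoryless channel on blocks of length $m$. At the stimulus $\theta_0$, a full block of spikes requires $Z_m-Z_0\ge ma_0$, so it has probability at most $e^{-m^2a_0^2/4}$. A pulse of height $a_0+2\sqrt{\ln2m}$ above $\theta_0$ produces a full block with probability at least $\frac12$, by a union bound. The pulse thus has energy $O(m\ln m)$ and yields relative entropy at least $m^2a_0^2/8-\ln2$. By Verdú's formula [15], the capacity per unit energy of a memoryless channel is the supremum of the ratio of this relative entropy to the energy. Letting $m\to\infty$ shows that the neuron has infinite capacity per unit energy, although its capacity per squared amplitude is bounded.

These results limit what noise correlations can contribute to the efficient coding of weak stimuli. A linear receiver can estimate band-limited noise and subtract it. A threshold neuron responds to a weak stimulus only at the rare times when the noise brings it near threshold, and on such a sparse set of times even narrow-band noise can imitate the stimulus. We have not optimized $K(\alpha)$, and our constant is large. Its sharp dependence on the bandwidth, and the exact coefficient of $\Delta^2$ for a given spectrum, remain to be determined.

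---

[1] L. Kostal and P. Lansky, Phys. Rev. E **81**, 050901(R) (2010).

[2] L. Kostal, *Information capacity in the weak-signal approximation*, Phys. Rev. E **82**, 026115 (2010).

[3] U. Grenander, Ark. Mat. **1**, 195 (1950).

[4] T. Koch and A. Lapidoth, *Increased capacity per unit-cost by oversampling*, arXiv:1008.5393.

[5] A. Mezghani and J. A. Nossek, *Capacity lower bound of MIMO channels with output quantization and correlated noise*, IEEE Int. Symp. Inf. Theory (2012).

[6] M. Stein, A. Mezghani, and J. A. Nossek, arXiv:1306.2607; M. S. Stein, arXiv:1512.03473.

[7] P. Stoica, X. Shang, and Y. Cheng, *The Cramér-Rao bound for signal parameter estimation from quantized data*, arXiv:2209.13182.

[8] F. L. Nazarov, St. Petersburg Math. J. **5**, 663 (1994).

[9] J. A. Mingo and R. Speicher, J. Funct. Anal. **262**, 2272 (2012).

[10] G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206** (Springer, 1986), p. 167, Theorem 2.2.

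[11] D. Gross, IEEE Trans. Inf. Theory **57**, 1548 (2011).

[12] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[13] T. de la Rue, C. R. Acad. Sci. Paris Sér. I **317**, 191 (1993).

[14] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Part 1 (AMS, 2005), Chap. 2.

[15] S. Verdú, IEEE Trans. Inf. Theory **36**, 1019 (1990).
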